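# How Wrong Can a Reused Policy Be? Polynomial-Time Transfer in Mazes up to Error Rates of Order log log A / log A

Claude

*Autonomous unpublished manuscript*

**Abstract.** A past policy may let an agent find a distant goal in a time that does not depend on the number of states. We ask how often this policy may be wrong. The agent moves in an unknown maze with deterministic reversible moves, at most $A$ actions per state, and a goal at distance $d$. The past policy is wrong at each state with conditional probability at most $\eta$, and its errors are permanent. When $\eta>1/(A-2)$, mixing it with uniform exploration can fail however the transfer rate is tuned. We give a backtracking learner which reaches the goal of every maze in $\mathrm{poly}(d)$ moves with high probability, for $\eta$ up to $(\frac12-o(1))\ln\ln A/\ln A$. Beyond $(1+o(1))\ln\ln A/\ln A$, every agent needs exponential time on some maze. On trees we find the exact threshold and the exact polynomial exponent, for every $A\ge3$. On general mazes we find the exponent up to a factor $1+o(1)$ as $A\to\infty$, whenever $\eta=o(\ln\ln A/\ln A)$.

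## 1 Introduction

When rewards are sparse, a reinforcement learner has nothing to learn from until it first reaches the goal. With $A$ actions per state and a goal at distance $d$, this may take about $(A-1)^d$ steps. Transfer is meant to remove this cost.

In Probabilistic Policy Reuse (PPR) [1], the agent follows a past policy $\bar\pi$ with some probability, called the transfer rate. Chevaleyre and Pamponet [2] observe that the right rate depends on how similar the two tasks are. They tune it with a bandit algorithm, AdaTran, and test it on a maze. Their aim is a learner that is accelerated by good policies and hardly slowed by bad ones. Their regret bound compares transfer rates with one another. It does not say how good $\bar\pi$ must be for exploration to become tractable, or whether tuning a rate can achieve this.

The closest results are those of Boczkowski, Feige, Korman and Rodeh [3], who study search in a tree whose nodes hold permanently noisy pointers. They show that the expected search time becomes exponential at a noise level near $1/\sqrt A$. They also show that at noise level $A^{-\gamma}$, success with probability $1-\delta$ takes $(d/\delta)^{\Theta(1/\gamma)}$ moves. These bounds are for trees, and they fix the exponent up to a constant factor. To our knowledge, the noise level at which polynomial time ceases to be possible has not been located, even on trees.

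We study arbitrary mazes with deterministic reversible moves. The past policy has error rate $\eta$. Its errors may be dependent, and its wrong actions need not be uniform. Throughout, "polynomial" refers to $d\to\infty$ with $A$ and $\eta$ fixed, and bounds hold with high probability. We prove the following.

- **Tuning the rate is not enough.** If $\eta>1/(A-2)$, there are mazes in which every schedule of rates fails, when the alternative to $\bar\pi$ is uniform exploration.
- **The true limit is of order $\ln\ln A/\ln A$.** Polynomial time is possible in every maze up to $(\frac12-o(1))\ln\ln A/\ln A$. It is impossible in the worst case beyond $(1+o(1))\ln\ln A/\ln A$.
- **Trees can be solved exactly.** The threshold and the optimal exponent are given by the roots of two explicit equations.
- **Well below the threshold, cycles do not change the exponent to first order.** For instance, if $\eta=A^{-\gamma}$ with $0<\gamma\le1$, the optimal exponent over all mazes tends to $1/\gamma$ as $A\to\infty$.

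For $A=1000$, rate tuning can fail from an error rate of about 0.1%. Our learner is polynomial in every maze at 5.8%, and no learner is at 16%. A single learner, which knows none of $A$, $\eta$ and $d$, attains all our upper bounds for mazes. It is never more than 16 times slower than a chosen baseline that ignores $\bar\pi$.

Several of our tools are classical. The search rule is a form of the stack algorithm of sequential decoding [4], and our count of repeated visits follows the usual analysis of Fano's algorithm [5]. The exponent on trees is an analogue of the Pareto exponent of decoding [6]. The threshold on trees compares a divergence with the logarithm of the branching number, as in the detection of a planted path [7]. The main new step is the analysis on graphs with cycles. There, wrong branches can descend in parallel with the right one, look just as promising, and merge with states already seen.

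Section 2 sets up the model and Section 3 treats rate tuning. Section 4 proves lower bounds for all agents. Sections 5 and 6 present and analyze the learner, and Section 7 derives the thresholds and exponents.

## 2 Preliminaries

A *maze* is a finite connected simple graph with degrees at most $A\ge3$, a start $s_0$ and a goal. States are vertices and actions are edges. Let $h(x)$ be the distance from $x$ to the goal, and put $d=h(s_0)\ge1$ and $b=A-1$. An action is *optimal* if it decreases $h$.

The agent has no map. At a state $x$ it sees the identity of $x$, the available actions, the action $\bar\pi(x)$, and which action undoes its last move. It recognizes the goal on arrival. We write $T$ for the number of moves made until then. A state is *wrong* if $\bar\pi$ is not optimal there.

**Definition 1.** *A random map $\bar\pi$ from states to actions has error rate $\eta$ if, for every state $x$ other than the goal,*
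$$\Pr\big(x\text{ is wrong}\mid \bar\pi(x'),\ x'\neq x\big)\le\eta .$$

The map $\bar\pi$ is drawn once, so returning to a state yields the same action. Independent errors are a special case. By the tower property, a newly discovered state is wrong with probability at most $\eta$ given everything the agent has seen before.

**Definition 2.** *The exponent $\kappa(A,\eta)$ is the infimum of all $\kappa$ for which some agent has $\Pr(T>d^\kappa)\to0$ as $d\to\infty$, uniformly over mazes and past policies of error rate $\eta$. It is $\infty$ if there is no such $\kappa$. Restricting the mazes to trees defines $\kappa_{\rm tree}(A,\eta)$.*

Clearly $1\le\kappa_{\rm tree}\le\kappa$, and both are nondecreasing in $\eta$.

Two functions will describe the answer. The first is
$$K(\eta)=(1-\eta)\ln\frac{1-\eta}{\eta}-\eta\ln\frac{b-\eta}{\eta}.$$
The quantity $K(\eta)+\ln b$ is the Kullback–Leibler divergence of Bernoulli$(1-\eta)$ from Bernoulli$(\eta/b)$. Hence $K$ decreases strictly on $(0,\frac12]$, from $+\infty$ to a negative value. Let $\eta_c(A)$ be its root. At $\eta=t\ln\ln A/\ln A$ we have $K(\eta)=(1-t+o(1))\ln\ln A$, so
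$$\eta_c(A)=(1+o(1))\frac{\ln\ln A}{\ln A}.$$

The second function is
$$F(s)=\big((1-\eta)\,\eta^{s}\big)^{\frac1{1+s}}+\big(\eta\,(b-\eta)^{s}\big)^{\frac1{1+s}}.$$
As a function of $s/(1+s)\in[0,1)$, it is strictly convex, starts at 1 with slope $-K(\eta)$, and tends to $b$. So for $0<\eta<\eta_c$ there is a unique $\rho=\rho(A,\eta)>0$ with $F(\rho)=1$, and $F<1$ on $(0,\rho)$.

## 3 Transfer Learners with Tuned Transfer Rates

A *rate-tuning agent* follows $\bar\pi$ at step $t$ with probability $\varphi_t$, and otherwise takes a uniformly random action. We allow $\varphi_t$ to depend on the history, on the whole maze and on the whole of $\bar\pi$.

This covers PPR, PPR-decay and AdaTran until they receive their first reward, provided that only the goal is rewarded, Q-values start at zero and ties are broken at random.

**Theorem 3.** *Let $A\ge4$ and $\eta>1/(A-2)$. There is $c>0$ with the following property. For all $d$ and $t$, there are a tree maze with goal at distance $d$ and a past policy of error rate $\eta$ for which every rate-tuning agent has $\Pr(T\le t)\le e^{-cd}$.*

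*Proof.* Consider an infinite tree rooted at the goal $v_0$, in which every other state has $b$ children. Fix a ray $v_0,v_1,\dots$ and put $s_0=v_d$. Each state other than the goal is independently wrong with probability $\eta$, and then points to a uniformly chosen child.

If $v_i$ is wrong, grow a set $C_i$ from $v_i$ as follows. For each member $x$, add all wrong children of $x$ other than $\bar\pi(x)$ and $v_{i+1}$. Let $r_i$ be the probability that simple random walk on $C_i\cup\{v_{i-1}\}$, started at $v_i$, ever hits $v_{i-1}$. If $v_i$ is not wrong, put $r_i=1$. The $r_i$ are independent and identically distributed.

The state $v_i$ has at least $A-3\ge1$ eligible children. Below them, $C_i$ is a Galton–Watson tree with mean offspring $\eta(A-2)>1$. Simple random walk on such a tree is almost surely transient when the tree is infinite [8]. Hence $\mathbb E r_i<1$.

Now fix $\bar\pi$ with $v_i$ wrong. Let $H(x)$ be the above hitting probability from $x\in C_i\cup\{v_{i-1}\}$. Give every other descendant of $v_i$ the value of its nearest ancestor in $C_i$.

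At $x\in C_i$, a uniform move preserves the mean of $H$, and the move $\bar\pi(x)$ leaves $H$ unchanged. At any other descendant of $v_i$, every move leaves $H$ unchanged. So, whatever the rates, $H$ along the trajectory is a martingale until $v_{i-1}$ is hit. The agent therefore gets from $v_i$ to $v_{i-1}$ with probability at most $r_i$.

It follows that the goal is reached with probability at most $\mathbb E\prod_{i\le d}r_i=(\mathbb E r_1)^d$. Truncating the tree at depth $d+t+1$ does not affect the first $t$ moves. ∎

Restarts do not help. The proof applies to each episode conditionally on $\bar\pi$ and the earlier episodes, so $n$ episodes of length $t$ succeed with probability at most $ne^{-cd}$.

## 4 Policy Reuse as a Planted Path Problem

We now bound the performance of arbitrary agents. Take the complete $b$-ary tree of depth $d$, rooted at $s_0$, and let the goal be a uniformly random leaf. Write $v_0=s_0,v_1,\dots,v_d$ for the path to the goal.

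Let $Q$ be the law which points to the parent with probability $1-\eta$ and to each child with probability $\eta/b$. Given the goal, the actions of $\bar\pi$ are independent:

- The root points to $v_1$, and leaves point to their parents.
- Internal states off the path use $Q$.
- For $1\le i<d$, the state $v_i$ points to $v_{i+1}$ with probability $1-\eta$. Otherwise it uses $Q$ conditioned on not pointing to $v_{i+1}$.

This policy has error rate $\eta$. The likelihood ratio of $\bar\pi(v_i)$ with respect to $Q$ equals $(1-\eta)b/\eta$ if $v_i$ is not wrong, and $\eta b/(b-\eta)$ if it is.

Fix $i\ge1$ and $n\le d-i$. Let $\Lambda$ be the product of these ratios over $v_i,\dots,v_{i+n-1}$. Let $\tau$ be the number of moves between the first visits to $v_i$ and to $v_{i+n}$, with $\tau=\infty$ if either visit never occurs. Let $\mathcal G_i$ be generated by $v_i$, the agent's private randomness, and $\bar\pi$ outside the subtree of $v_i$.

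**Lemma 4.** *For every agent and all $t,x>0$, we have $\Pr(\tau\le t,\ \Lambda\le x\mid\mathcal G_i)\le t\,x\,b^{-n}$.*

*Proof.* Given $\mathcal G_i$, the state $v_{i+n}$ is uniform among $b^n$ states $z$. Let $\mathbb Q$ be the law under which the subtree of $v_i$ contains no goal and all its internal states use $Q$.

Before visiting $z$, the agent sees nothing in the subtree of $z$. Given $v_{i+n}=z$, the actions of $\bar\pi$ outside that subtree have density $\Lambda$ with respect to $\mathbb Q$. The probability in question is therefore at most
$$b^{-n}x\sum_z\mathbb Q(z\text{ is visited within }t\text{ moves of the first visit to }v_i).$$
The sum is at most $t$. ∎

**Theorem 5.** *(a) If $\eta>\eta_c$, there is $c>0$ such that, for large $d$, every agent has $\Pr(T\le e^{cd})\le e^{-cd}$ on some tree maze with a past policy of error rate $\eta$.*

*(b) If $0<\eta<\eta_c$, then $\kappa_{\rm tree}\ge\max(1,1/\rho)$.*

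*Proof.* It suffices to prove the bounds for the random goal above, since some fixed goal is at least as hard.

(a) We may assume $\eta\le\frac12$. Take $i=1$ and $n=d-1$. Then $\ln\Lambda$ is a sum of $n$ bounded independent terms of mean $\ln b+K$, where $K=K(\eta)<0$. By Hoeffding's inequality, $\Lambda$ exceeds $x=b^ne^{Kn/2}$ with exponentially small probability. Apply Lemma 4 with $t=e^{|K|n/4}$.

(b) Let $p$ and $1-p$ be the two terms of $F(\rho)=1$, and let $f=\lfloor pn\rfloor$. Put
$$P_n=\binom nf(1-\eta)^f\eta^{n-f},\qquad D_n=\binom nf\eta^f(b-\eta)^{n-f}.$$
Given $\mathcal G_i$, with probability $P_n$ exactly $n-f$ of the states $v_i,\dots,v_{i+n-1}$ are wrong. On this event $\Lambda=b^nP_n/D_n$. Lemma 4 thus gives
$$\Pr(\tau>D_n/2\mid\mathcal G_i)\ge P_n/2 .$$

By Stirling's formula, $P_n=e^{-nI+o(n)}$ and $D_n=e^{nJ+o(n)}$, where
$$I=p\ln\frac p{1-\eta}+(1-p)\ln\frac{1-p}\eta,\qquad J=p\ln\frac\eta p+(1-p)\ln\frac{b-\eta}{1-p}.$$
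Here $I>0$, because $p<1-\eta$. Moreover, by the choice of $p$,
$$\rho J-I=p\ln\frac{(1-\eta)\eta^\rho}{p^{1+\rho}}+(1-p)\ln\frac{\eta(b-\eta)^\rho}{(1-p)^{1+\rho}}=0 .$$

Fix $\varepsilon\in(0,1)$ and take $n=\lfloor(1-\varepsilon)\ln d/I\rfloor$. Then $P_n=d^{-1+\varepsilon+o(1)}$ and $D_n=d^{(1-\varepsilon)/\rho+o(1)}$.

Cut the path from $v_1$ into $\lfloor(d-1)/n\rfloor$ blocks of length $n$. The durations of the blocks preceding $v_i$ are $\mathcal G_i$-measurable. Therefore
$$\Pr(T\le D_n/2)\le(1-P_n/2)^{\lfloor(d-1)/n\rfloor}\to0 .$$
Since $\varepsilon$ is arbitrary and $T\ge d$, the claim follows. ∎

The breakdown in (a) also occurs for the uniform noise of [3]. In that case Lemma 4 is unchanged, and the terms of $\ln\Lambda$ have mean $(1-\eta-\eta/b)\ln\frac{(1-\eta)b}{\eta}$. This is less than $\ln b$ when $\eta=t\ln\ln A/\ln A$ with $t>1$ fixed and $A$ large.

## 5 BackTran: A Backtracking Transfer Learner

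Our learner has two parameters $G>1>w>0$, both integer powers of some $\lambda>1$. It maintains a *search tree* on the discovered states and a set of *pending* actions, each with a priority $W(e)$.

**Algorithm 1** BackTran$(G,w)$

```
Open(s0, 1)
repeat
    e ← a pending action of largest priority
    walk along the search tree to the state of e
    take e, and remove it from the pending actions
    if the state y reached is new then
        attach y to the search tree
        if y is the goal then stop, else Open(y, W(e))
    else undo the move

Open(y, W):
    every action at y, except the one leading to its parent,
    becomes pending, with priority G·W if it is π̄(y)
    and w·W otherwise
```

Ties go to an action whose state has the deepest common ancestor with the agent's position. Any fixed rule settles the remaining ties.

One pass through the loop is a *trial*. We write $W_t$ for the priority of trial $t$, and $W(y)$ for the priority of the trial that discovered $y$, with $W(s_0)=1$.

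The factor $G$ rewards a branch for following $\bar\pi$ through new states. A branch can do so for long without approaching the goal only if it meets many wrong states.

The parameters need not be known, thanks to the standard dovetailing used in universal search. Let strategy 1 be any baseline, for example depth-first search. If the baseline is randomized, its coins are fixed once. Let strategies $2,3,\dots$ enumerate BackTran$(2^{i/n},2^{-j/n})$ over all positive integers $i,j,n$. In phase $m=1,2,\dots$, the *wrapper* runs each strategy $i\le m$ from scratch for $2^{m-i}$ moves, and then undoes these moves.

**Lemma 6.** *If strategy $i$ needs $T_i$ moves, the wrapper needs at most $2^{i+3}T_i$ moves.*

*Proof.* Phase $m$ costs less than $2^{m+1}$ moves. The goal is found no later than the first phase $m$ with $2^{m-i}\ge T_i$. For that phase, $2^m<2^{i+1}T_i$. ∎

## 6 Properties of the Search

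We analyze BackTran under the following condition on its parameters.

**Assumption 7.** *There are $B\ge1$, $\alpha\ge1$ and $s\in(0,1]$ such that*
$$k:=G\Big(\frac{1-\eta}B+\eta B\Big)+bwB<1,\qquad r:=B^s\big((1-\eta)G^{-\alpha s}+\eta w^{-\alpha s}\big)<1 .$$
*If the maze is a tree and $B=1$, we may instead define $k:=\eta G+(b-\eta)w$.*

The first inequality will limit the work done while the agent makes no progress. The second will make old branches lose their influence as it advances.

For $j=d,\dots,0$, let $u_j$ be the first discovered state with $h(u_j)=j$. *Epoch $j$* consists of the trials after the discovery of $u_j$, up to and including the one that discovers $u_{j-1}$. The agent does not know where the epochs begin.

For $j\ge1$, put $\xi_j=w$ if $u_j$ is wrong and $\xi_j=G$ otherwise, and let $\theta_j=W(u_j)\xi_j$. The state $u_j$ has an optimal action of priority $\theta_j$. Trying this action ends the epoch, so it is pending at every trial of the epoch. Hence
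$$W_t\ge\theta_j\ \text{ for all trials $t$ of epoch $j$, and in particular }\ W(u_{j-1})\ge\theta_j.\tag{1}$$

For a pending action $e$, let $h(e)$ be the value of $h$ at the state to which $e$ leads. During epoch $j$ we have $h(e)\ge j-1$. Let $g(x)=\min(x,x^\alpha)$, and define the potential of epoch $j$ by
$$Z=\sum_{e\text{ pending}}g\big(W(e)/\theta_j\big)\,B^{\,h(e)-j+1}.$$
The power of $B$ accounts in advance for the priority that a branch can gain by descending. The function $g$ discounts actions whose priority is too low to be tried in this epoch.

Let $Z_j$ be the value of $Z$ just after $u_j$ is opened, and let $\mathcal F_j$ be the history at that time. Let $Z_j'$ be its value on arrival at $u_{j-1}$, before $\bar\pi(u_{j-1})$ is read. Finally, let $N_j=\sum_t W_t/\theta_j$, the sum being over the trials of epoch $j$. By (1), $N_j$ is at least the number of these trials.

**Lemma 8.** $\mathbb E[Z_j'+(1-k)N_j\mid\mathcal F_j]\le Z_j$.

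*Proof.* By (1), trial $t$ removes from $Z$ the term $z=(W_t/\theta_j)B^{h(e)-j+1}$, and $z\ge W_t/\theta_j$. If the trial reaches an old state or ends the epoch, nothing is added.

Otherwise it opens a new state $y$, which is wrong with conditional probability at most $\eta$. We bound the new terms using $g(x)\le x$. The action $\bar\pi(y)$ adds at most $zG/B$ if it is optimal, and at most $zGB$ if it is not. The other actions add at most $zbwB$ in total. So the expected addition is at most $kz$.

Now suppose that the maze is a tree and $B=1$. The discovered states form a subtree, and only $u_j$ has an optimal action leading out of it. So the optimal action at $y$ is the move back to its parent, which does not become pending. The addition is at most $zbw$ if $y$ is not wrong, and at most $z(G+(b-1)w)$ if it is. Its mean is again at most $kz$, with the second definition of $k$.

In both cases $Z+(1-k)\sum_tW_t/\theta_j$ is a supermartingale during the epoch. The number of trials is bounded, so optional stopping applies. ∎

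**Lemma 9.** *Let $C_0=AB^2G/w$. For every $j$, we have $\mathbb EN_j^s\le C_0^s/\big((1-r)(1-k)^s\big)$.*

*Proof.* The actions of $u_j$ contribute at most $C_0$ to $Z_j$. In particular $Z_d\le C_0$.

Let $j\ge2$, and let $e$ be pending on arrival at $u_{j-1}$. The last trial had the largest priority, so $x=W(e)/W(u_{j-1})\le1$. Using (1) and the monotonicity of $g$,
$$g\big(W(e)/\theta_{j-1}\big)\le(x/\xi_{j-1})^\alpha=\xi_{j-1}^{-\alpha}\,g(x)\le\xi_{j-1}^{-\alpha}\,g\big(W(e)/\theta_j\big).$$
In passing to the next epoch, each exponent of $B$ grows by one. Therefore
$$Z_{j-1}\le B\,\xi_{j-1}^{-\alpha}Z_j'+C_0 .$$

The value $Z_j'$ is determined before $\bar\pi(u_{j-1})$ is read. Given the history at that time, $(B\xi_{j-1}^{-\alpha})^s$ has mean at most $r$. Since $x\mapsto x^s$ is subadditive and concave, Lemma 8 gives
$$\mathbb EZ_{j-1}^s\le r\,\mathbb E(Z_j')^s+C_0^s\le r\,\mathbb EZ_j^s+C_0^s .$$
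Hence $\mathbb EZ_j^s\le C_0^s/(1-r)$ for all $j$. By Lemma 8 and concavity again, $\mathbb EN_j^s\le(1-k)^{-s}\,\mathbb EZ_j^s$. ∎

It remains to pay for the walks between trials.

**Lemma 10.** *Let $W_t^*=\min_{t'\ge t}W_{t'}$. Then $T\le2\sum_t\big(1+\log_\lambda(W_t/W_t^*)\big)$.*

*Proof.* A trial that reaches an old state costs two moves outside the search tree. All other moves are along tree edges.

Suppose that trial $t$ discovers $y$. Consider the successive entries of the agent into the subtree of $y$, the first being the discovery itself. Suppose that an entry is made for a trial of priority $p$. All actions pending outside the subtree then have priority at most $p$, and none is added while the agent stays inside.

When the agent leaves, it does so for one of these outside actions. By the tie rule, every action pending inside has strictly smaller priority than that action. The inside actions do not change while the agent is away. So the next entry is made for a trial of priority at most $p/\lambda$.

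Thus there are at most $1+\log_\lambda(W_t/W_t^*)$ entries. Each accounts for at most two moves along the edge between $y$ and its parent. ∎

**Proposition 11.** *Under Assumption 7, BackTran$(G,w)$ satisfies $\mathbb ET^s\le Cd$. Consequently, for every $\delta\in(0,1)$,*
$$\Pr\big(T>(Cd/\delta)^{1/s}\big)\le\delta .$$
*The route from $s_0$ to the goal in the search tree has expected length at most $Cd$. The constant $C$ depends only on $A$, $\eta$ and the parameters, and not on the maze.*

*Proof.* Let
$$M_j=\max_{0\le i<j}\ \prod_{l=j-i}^{j-1}\xi_l^{-1},$$
where the empty product is 1. By (1), $\theta_{l-1}\ge\theta_l\xi_{l-1}$. Hence $W_t^*\ge\theta_j/M_j$ for every trial $t$ of epoch $j$. Lemma 10 gives, for a constant $C_1$ depending on $\lambda$,
$$T\le C_1\sum_{j=1}^dN_j(1+\ln M_j).$$

Condition on the history on arrival at $u_{j-1}$, which determines $N_j$. Since $r<1$ and $B\ge1$, the successive products of $\xi_{j-1}^{-\alpha s},\xi_{j-2}^{-\alpha s},\dots$ form a nonnegative supermartingale. By the maximal inequality, $M_j>x$ has conditional probability at most $x^{-\alpha s}$. So $(1+\ln M_j)^s$ has conditional mean at most $1+1/(\alpha s)$.

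Subadditivity and Lemma 9 now give $\mathbb ET^s\le Cd$. The tail bound is Markov's inequality.

In a tree the route has length $d$. In a general maze, let $n(e)$ be one plus the depth of the state of $e$ in the search tree. Consider
$$\sum_{e\text{ pending}}W(e)\,B^{h(e)}\,k^{-n(e)},$$
where we retain the term of the action that reaches the goal. The computation in Lemma 8 shows that this is a supermartingale over the whole run. It starts at no more than $AGB^{d+1}/k$. By (1), $W(u_0)\ge w^d$. The route length $n$ therefore satisfies $\mathbb Ek^{-n}\le(AGB/k)(B/w)^d$, and Jensen's inequality concludes. ∎

## 7 Thresholds and Exponents

We can now state the main result.

**Theorem 12.** *The following hold, and the wrapper of Section 5 attains all the upper bounds.*

*(a) Trees. For every $A\ge3$,*
$$\kappa_{\rm tree}(A,\eta)=\max\big(1,\,1/\rho(A,\eta)\big)\qquad\text{if }0<\eta<\eta_c(A).$$
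*If $\eta>\eta_c(A)$, exponential time is necessary, and $\kappa=\kappa_{\rm tree}=\infty$.*

*(b) All mazes. Let $0<\eta<\frac12$ and $B=\sqrt{(1-\eta)/\eta}$. Then $\kappa(A,\eta)<\infty$ whenever*
$$(1-\eta)\ln\frac B2>\eta\ln\frac{bB}\eta.\tag{2}$$
*In particular, for fixed $\varepsilon>0$ and large $A$, $\kappa$ is finite for $\eta\le(\frac12-\varepsilon)\frac{\ln\ln A}{\ln A}$ and infinite for $\eta\ge(1+\varepsilon)\frac{\ln\ln A}{\ln A}$.*

*(c) The exponent on all mazes. Let $A\to\infty$ with $0<\eta=o(\ln\ln A/\ln A)$, and put $R=\dfrac{\ln(1/\eta)}{\eta\ln A}$. Then both $\kappa(A,\eta)$ and $\kappa_{\rm tree}(A,\eta)$ equal*
$$(1+o(1))\max\Big(1,\frac{\ln A}{\ln R}\Big).$$

*Proof.* The inequalities of Assumption 7 are strict, and the pairs enumerated by the wrapper are dense. By Proposition 11 and Lemma 6, it therefore suffices to find real parameters satisfying the assumption. The exponent is then at most $1/s$.

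(a) The lower bounds are Theorem 5. For $s>0$ put
$$G=\frac1{F(s)}\Big(\frac{1-\eta}\eta\Big)^{\frac1{1+s}},\qquad w=\frac1{F(s)}\Big(\frac\eta{b-\eta}\Big)^{\frac1{1+s}}.$$
Direct substitution gives
$$\eta G+(b-\eta)w=1,\qquad(1-\eta)G^{-s}+\eta w^{-s}=F(s)^{1+s}.\tag{3}$$
If $s<\min(1,\rho)$, then $F(s)<1$, and (3) forces $w<1<G$. Take $B=\alpha=1$ and decrease $G$ and $w$ slightly. The tree form of Assumption 7 then holds. Now let $s$ increase to $\min(1,\rho)$.

(b) The choice $G=B/2$ and $w=\eta/(bB)$ gives $k=1$, and (2) says that
$$(1-\eta)\ln G+\eta\ln w>0.\tag{4}$$
In particular $G>1$. Decrease $G$ and $w$ slightly, so that $k<1$ and (4) still holds.

By (4), we have $(1-\eta)G^{-a}+\eta w^{-a}<1$ for some small $a>0$. Choose $s\le\min(a,1)$ so small that this remains true after multiplication by $B^s$, and put $\alpha=a/s$. Assumption 7 holds.

At $\eta=t\ln\ln A/\ln A$, the two sides of (2) are $(\frac12+o(1))\ln\ln A$ and $(t+o(1))\ln\ln A$. The last claim follows from this, from (a), and from monotonicity in $\eta$.

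(c) Write $L=\ln A$ and $\ell=\ln(1/\eta)$. The hypothesis implies $\eta\to0$ and $R=\ell/(\eta L)\to\infty$.

If $\eta\le1/A$, then $R\ge A$ and the claimed value is $1+o(1)$. By monotonicity, this case follows from the case $\eta=1/A$. So assume $\eta\ge1/A$. Then $\ell\le L$ and $\ln R\le L$.

*Lower bound.* Let $s=1/\kappa_{\rm tree}=\min(1,\rho)$, so that $F(s)\le1$. The first identity in (3) gives $G\le1/\eta$ and $w\le1/(A-2)$. The second then gives
$$\eta(A-2)^s\le1-(1-\eta)\eta^s\le\eta+s\ell .$$
With $x=sL$ and $A\ge4$, this implies $e^x/2\le1+xR$. Hence $x\le(1+o(1))\ln R$, which means that $\kappa\ge\kappa_{\rm tree}\ge(1-o(1))L/\ln R$.

*Upper bound.* Fix $\varepsilon\in(0,1)$ and take
$$G=\eta^{-\varepsilon/10},\quad B=4G,\quad w=\frac1{8AB},\quad\alpha=1+\frac\varepsilon{10},\quad s=(1-\varepsilon)\frac{\ln R}L .$$
For large $A$ we have $k\le\frac14+4\eta^{1-\varepsilon/5}+\frac18<1$.

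For large $A$ we also have $BG^{-\alpha}\le\eta^{\varepsilon^2/200}$ and, since $G\le A^{\varepsilon/10}$, $Bw^{-\alpha}\le A^{1+\varepsilon}$. Moreover $s\ell\varepsilon^2/200\ge\ell/L$, because $R\to\infty$. Therefore
$$r\le e^{-\ell/L}+\eta R^{1-\varepsilon^2}\le1-\frac\ell{2L}+\frac\ell L\,R^{-\varepsilon^2}<1 .$$
So $\kappa\le L/((1-\varepsilon)\ln R)$ for large $A$. ∎

**Remark 13 (irreversible moves).** Consider a finite deterministic MDP with at most $A$ actions per state, in which the goal is reachable from every state and no action increases $h$ by more than a constant $D\ge1$. Make all actions of an opened state pending, and carry out each trial as a new episode from $s_0$.

The proofs of Lemmas 8 and 9 go through with
$$k=G\big((1-\eta)/B+\eta B^D\big)+bwB^D,\qquad C_0=AB^{D+1}G/w .$$
The number of episodes is at most $\sum_jN_j$.

Take $B=\eta^{-1/(D+1)}$, $G=B/4$ and $w=1/(4AB^D)$. Then $k\le\frac34$. Condition (4) holds at $\eta=t\ln\ln A/\ln A$ for fixed $t<1/(D+1)$ and large $A$. As in (b), polynomially many episodes then suffice with high probability.

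## 8 Conclusion

In deterministic mazes with permanent random errors, a past policy turns exponential exploration into polynomial exploration up to an error rate of order $\ln\ln A/\ln A$, and in the worst case no further. Tuning a transfer rate against uniform exploration already fails at order $1/A$. Backtracking reaches the right order without knowing the error rate, and its loss against a transfer-free baseline is at most a constant factor.

On trees, the threshold and the exponent are exact, although we have not treated the point $\eta=\eta_c$ itself. On general mazes, a factor of two remains between our asymptotic bounds on the threshold, and the exponent is asymptotically sharp only for $\eta=o(\eta_c)$. Whether trees remain the hardest mazes up to the threshold is open.
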